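# A Trichotomy for the Shapley Value in Self-Join-Free Conjunctive Queries with Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value is a standard measure of how much a database fact contributes to a query answer. For self-join-free Boolean conjunctive queries with safe negation, Reshef, Kimelfeld and Livshits determined when it can be computed exactly in polynomial time, given a set of relations that hold only exogenous facts. We refine their dichotomy into a trichotomy that covers multiplicative approximation, and we allow further relations to be declared purely endogenous. In data complexity, the problem for each such query is solvable in polynomial time, or is $\mathrm{FP}^{\#\mathrm P}$-complete but has an FPRAS, or is $\mathrm{FP}^{\#\mathrm P}$-complete and #BIS-hard to approximate, even within a factor $2^{|D|^c}$ for some $c>0$. The criteria are syntactic. The last class contains a #BIS-equivalent query as well as a query that is NP-hard to approximate. Declaring relations endogenous never changes the exact complexity of these queries, but it can remove the #BIS-hardness of approximation.

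## 1 Introduction

A query answer can be explained by giving each fact of the database a score. Causal responsibility [15] is an early score of this kind. Livshits et al. [14] proposed the Shapley value of a game in which the *endogenous* facts are the players and the *exogenous* facts are always present. They classified its exact computation for Conjunctive Queries (CQs) without self-joins. They also gave a multiplicative Fully Polynomial Randomized Approximation Scheme (FPRAS) for every CQ. It rests on the *gap property*: a nonzero value is at least inverse polynomial.

Reshef, Kimelfeld and Livshits [18] added negated atoms, as in the following query, which asks whether some shop sells a product that has not been recalled:

$$q() \mathrel{:\!-} \mathrm{Shop}(x),\ \mathrm{Sells}(x,y),\ \neg\mathrm{Recalled}(y). \tag{1}$$

Their main theorem concerns self-join-free queries with safe negation, where some relations are declared to be exogenous. Exact computation is $\mathrm{FP}^{\#\mathrm P}$-complete if the query has a *non-hierarchical path*, and takes polynomial time otherwise.

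Two questions about the hard side of this theorem were left open. The first is approximation. Negation can destroy the gap property, and the inapproximability results of [18] do not apply without self-joins, since they rely on the hardness of deciding whether the value is zero. The survey of Bertossi et al. [2] records that no classification is known, even for self-join-free queries.

The second question is the effect of relations that are declared to be *endogenous*. Later work tied the Shapley value to probabilistic evaluation and model counting [3, 6, 12], and Bienvenu et al. [3] avoid exogenous facts in their reductions under an extra hypothesis. Still, it is stated as open in [4, Remark 2.2] whether any CQ is #P-hard when all facts are endogenous.

We answer both questions for self-join-free Boolean CQs with safe negation, under every declaration of exogenous and endogenous relations. First, a non-hierarchical path makes exact computation hard even if no undeclared relation contains an exogenous fact (Theorem 3.1). Second, the queries with such a path split into two classes (Theorem 4.2). If some path is *exposed*, a syntactic condition, then approximation is #BIS-hard. Otherwise, there is an FPRAS.

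Here #BIS is the problem of counting the independent sets of a bipartite graph [7]. It can be approximated in subexponential time [13], but no FPRAS is known. An assumption on #BIS is unavoidable: when only Sells is declared exogenous, query (1) has an FPRAS if and only if #BIS has one (Proposition 5.3).

Our results also answer the two closing questions of [18]. There are #P-hard queries that lack the gap property and have an FPRAS (Example 4.4). There are also queries for which zero-testing is easy and approximation is NP-hard (Proposition 5.3).

We build on several known ideas. We use Owen's integral formula [16], the recursion on root variables of Dalvi and Suciu [5], and interpolation through added gadgets [3, 14]. One case of the exact lower bound reduces from uniform reliability [1], a connection anticipated in [18]. Cloning vertices and amplifying by disjoint copies are standard in approximate counting [7, 11], and so is balancing gadgets by Dirichlet's theorem [10]. Feng and Guo [8] proved #BIS-hardness for a related failure probability, two-terminal unreliability. The added difficulty here is that all endogenous facts share one probability, which is integrated out, and that endogenous relations restrict the available gadgets.

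Section 2 fixes the terminology and Section 3 treats exact computation. Section 4 states the trichotomy and gives the algorithm, and Section 5 proves the matching lower bound. Three proofs are deferred to the Appendix.

## 2 Preliminaries

### Databases and Queries

A *query* $q$ is a Boolean conjunction of positive and negative (that is, negated) atoms, possibly with constants. Throughout, $q$ has no self-joins and is *safe*: every variable occurs in a positive atom. The query is fixed, and $k\ge2$ bounds its numbers of atoms and of variables.

In set expressions, an atom stands for its set of variables. The *Gaifman graph* $\mathcal G$ joins two variables when they share an atom. Connectivity and components of a set of variables refer to the subgraph of $\mathcal G$ that it induces.

A database $D$ is partitioned into exogenous facts $D_{\mathsf x}$ and endogenous facts $D_{\mathsf n}$. We fix two disjoint sets $X$ and $Y$ of relation symbols. In an input database, all facts over $X$ are exogenous and all facts over $Y$ are endogenous. The other relations are unrestricted. The setting of [18] is $Y=\emptyset$.

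We use the following terms.

- An atom is *live* if its relation is not in $X$. We write $N(x)$ for the set of live atoms that contain $x$, and call $x$ *live* if $N(x)\neq\emptyset$.
- A *gate* is a positive atom whose relation is in $Y$.
- $P$ is the set of variables of positive live atoms, and $V\subseteq P$ is the set of variables of gates.
- A variable is *loose* if it occurs in a negative live atom and is not in $V$.

A *non-hierarchical path*, induced by live atoms $\alpha$ and $\alpha'$, is a path in $\mathcal G$ from a variable of $\alpha$ to a variable of $\alpha'$ that avoids $\alpha\cap\alpha'$. Taking a minimal subpath shows that $q$ has such a path exactly when it has one in the sense of [18].

An assignment $h$ of constants to variables turns each atom $\alpha$ into a ground *literal* $h(\alpha)$. The *term* of $h$ is the conjunction of these literals. A literal is *random* if its fact is endogenous. Otherwise it has the constant value $0$ or $1$.

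As there are no self-joins, we can specify a database by stating which literals are $0$, $1$ or random. There are only three restrictions: literals over $X$ are not random, gate literals are not $1$, and negative literals over $Y$ are not $0$. Facts that a construction does not mention are absent.

### The Shapley Value

Let $\nu=|D_{\mathsf n}|$ and $f\in D_{\mathsf n}$. Then

$$\mathrm{Shapley}(D,q,f)=\sum_{E\subseteq D_{\mathsf n}\setminus\{f\}}\frac{q(D_{\mathsf x}\cup E\cup\{f\})-q(D_{\mathsf x}\cup E)}{\nu\binom{\nu-1}{|E|}} .$$

The sign is given by the polarity of the atom of $f$, so we study the absolute value $\mathrm{Sh}(f)$. The fact $f$ is *pivotal* for $E$ if, in $D_{\mathsf x}\cup E$, the query holds when the literal of $f$ is made true and fails when it is made false.

An *FPRAS* returns a value within a factor $1+\varepsilon$ of the correct one, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. An approximation task is *#BIS-hard* if a randomized polynomial-time algorithm for it yields an FPRAS for #BIS.

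Unless stated otherwise, probabilities refer to keeping every endogenous fact independently with probability $p$. A random literal is then true with probability $p$ if it is positive, and $1-p$ if it is negative. Let $\pi(p)$ be the probability that $f$ is pivotal. A function of $D$ and $p$ is *approximable* if it has an FPRAS for $p=i/d$, where $0<i<d$ are given in unary.

**Lemma 2.1.** *We have $\mathrm{Sh}(f)=\int_0^1\pi(p)\,dp$ and $\mathrm{Sh}(f)\le\max_p\pi(p)\le\nu\,\mathrm{Sh}(f)$. If $\pi$ is approximable, then $\mathrm{Sh}(f)$ has an FPRAS.*

*Proof.* The polynomial $\pi$ is the sum of $p^{|E|}(1-p)^{\nu-1-|E|}$ over the sets $E$ for which $f$ is pivotal. Each summand is at most $\binom{\nu-1}{|E|}^{-1}$, and its integral is $1/\nu$ times that number. This gives the identity, which is due to Owen [16], and the inequalities.

Let $\eta=\varepsilon/(8\nu)$. The two end intervals of length $\eta$ carry at most an $\varepsilon/4$ fraction of the integral. Between them, $|(\ln\pi)'|\le\nu/\eta$ unless $\pi\equiv0$. Hence, a Riemann sum over polynomially many points suffices. ∎

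## 3 Exact Evaluation

We first show that the criterion for exact computation does not depend on $Y$.

**Theorem 3.1.** *Let $q$ be a self-join-free query with safe negation, and let $X$ and $Y$ be disjoint. If $q$ has a non-hierarchical path, then computing $\mathrm{Shapley}(D,q,f)$ is $\mathrm{FP}^{\#\mathrm P}$-complete under Turing reductions. Otherwise, it takes polynomial time.*

For instance, $R(x),S(x,y),T(y)$ is hard on databases without exogenous facts. The upper bounds are those of [18], since $Y$ only restricts the input. We prove the lower bound using no exogenous facts outside $X$.

Two live variables are *linked* if they are joined by a path with no live inner vertex. They *cross* if, in addition, their sets $N(\cdot)$ are incomparable.

**Lemma 3.2.** *Every non-hierarchical path contains two variables that cross.*

*Proof.* Let $u_0\in\alpha,u_1,\dots,u_l\in\alpha'$ be the live variables of the path, in order, and suppose that no two cross. Choose $u$ among them such that $N(u)\supseteq N(u_0)$ is maximal.

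Assume that $N(u_i)\subseteq N(u)$. The set $N(u_{i+1})$ is comparable with $N(u_i)$, so it meets $N(u)$. Thus $u_{i+1}$ equals $u$ or is linked to it, and maximality gives $N(u_{i+1})\subseteq N(u)$. By induction, $u\in\alpha\cap\alpha'$, a contradiction. ∎

**Encoding a graph.** Let $x$ and $y$ cross, and let $x,v_1,\dots,v_l,y$ be a linking path. An atom is *joint* if it contains some $v_i$ or both $x$ and $y$. Any other atom is *left* if it contains $x$, *right* if it contains $y$, and *global* otherwise. There is a live left atom and a live right atom.

Let $H$ be a bipartite graph with sides $A$ and $B$. For $(a,b)\in A\times B$, let $h_{ab}$ map $x$ to $a$, $y$ to $b$, each $v_i$ to $\langle a,b\rangle$, and all other variables to a constant $\odot$. We make $h_{ab}(\alpha)$ either $1$ or random whenever $\alpha$ is not joint or $ab$ is an edge. Non-edges are treated in one of two ways.

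- *Sparse case: some joint atom is positive or not live.* We set all remaining literals of such atoms, over the constants in use, to $0$. Following the linking path shows that the nonzero terms are exactly those of $h_{ab}$ for edges $ab$.
- *Dense case: all joint atoms are negative and live.* Then $l=0$. We choose one joint atom and make its literal random on every non-edge. The nonzero terms are those of all the $h_{ab}$.

A vertex is *active* if all of its left (or right) literals are true. Let $\Gamma$ be the conjunction of the global literals.

In the *standard* encoding, the literals of positive live atoms are random. If no left atom is positive and live, then the literals of one negative live left atom are random as well, and likewise on the right. All other choices are $1$. Left and right vertices are then active with probabilities $\rho$ and $\tau$, each of which is $1-p$ or a positive power of $p$. The joint literals of an edge are all true with probability $\sigma=p^s$, where $s\ge0$.

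Let $Z_H(\rho,\tau,\sigma)$ be the probability that no edge has both true joint literals and two active endpoints.

**Lemma 3.3.** *Let $w,u$ be fixed rational polynomials, with $w$ positive and $u$ strictly monotone on $(0,1)$. A rational polynomial $F$ of degree at most $d$ can be computed in polynomial time from the numbers $\int_0^1wu^mF\,dp$ for $m=0,\dots,d$.*

*Proof.* It suffices to show that this linear system is nonsingular. Suppose that all the integrals vanish for some $F\ne0$, and let $p_1,\dots,p_j$ be the sign changes of $F$ in $(0,1)$. Then $wF\prod_i(u-u(p_i))$ has integral zero. Yet it is a nonzero polynomial that does not change sign on $(0,1)$. ∎

*Proof of Theorem 3.1.* Fix crossing variables $x,y$ and encode $H$ in the standard way.

*Sparse case.* Add a disjoint standard edge, and let $f$ give a random literal of its left endpoint. Add $m$ more disjoint edges. If $x$ or $y$ is in $P$, only their positive live literals are random, and otherwise they are standard. Then $\pi=wu^mZ_H$, where $w$ is the probability that the rest of the term of $f$ is true, and $u$ is $1-p^\kappa$ for some $\kappa\ge1$, or $1-(1-p)^2$.

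By Lemma 3.3, we recover $Z_H$ as a polynomial in $p$. At $p=1/2$ we obtain $Z_H(2^{-r},2^{-t},2^{-s})$ for fixed $r,t\ge1$.

Suppose that $s\ge1$. Amarilli and Kimelfeld [1] proved that, for all $r,s,t\ge1$, it is #P-hard to count the subsets of a database that satisfy

$$R_1(x),\dots,R_r(x),\ S_1(x,y),\dots,S_s(x,y),\ T_1(y),\dots,T_t(y).$$

The fraction of violating subsets is our value, where $H$ is the graph of matches of this query.

Suppose that $s=0$. Replacing left vertices by $i$ clones and right vertices by $j$ clones yields $Z_H(1-(1-2^{-r})^i,\,1-(1-2^{-t})^j,\,1)$. Bivariate interpolation gives $Z_H(\frac12,\frac12,1)$, and hence the number of independent sets of $H$. Computing this number is #P-hard [17].

*Dense case.* Add a left vertex $a_0$, a right vertex $b_0$, $m$ left vertices adjacent to $b_0$ only, and $e$ isolated left vertices. Let $f$ give the random literal of the non-edge $a_0b_0$. If $f$ is pivotal, then $a_0$ and $b_0$ are active and the $m$ neighbors of $b_0$ are not. Let $c_{ij}$ count the independent sets of $H$ with $i$ left and $j$ right vertices. Then

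$$\pi=\Pr[\Gamma]\,\rho\tau(1-\rho)^m\sum_{i,j}c_{ij}\,\rho^i(1-\rho)^{|A|-i}\,\tau^j(1-\tau)^{|B|-j}\,p^{(i+1)(j+1)-1}(1-\rho+\rho p^{j+1})^e .$$

Lemma 3.3 recovers the sum as a polynomial. For a fixed rational $p\in(0,1)$, the choices $e=0,\dots,|B|$ form a nonsingular Vandermonde system. It yields $\sum_ic_{ij}\theta_j^i$ for every $j$, where $\theta_j=\rho p^{j+1}/(1-\rho)$. Each $\theta_j$ is strictly monotone for $|B|/(|B|+1)<p<1$. Hence, $|A|+1$ values of $p$ determine all the $c_{ij}$. ∎

## 4 Approximation

### 4.1 The Trichotomy

A non-hierarchical path is a source of hardness because the probability of having no match along it can be exponentially small. A gate inside $\alpha\cap\alpha'$ can prevent this, since it is false with probability at least $1-p$. Moreover, a small probability matters only if other parts of the database keep $p$ away from $0$ and $1$. The next definition captures both effects.

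**Definition 4.1.** Consider a non-hierarchical path induced by $\alpha$ and $\alpha'$, and let $U$ be the union of all gates $\gamma\subseteq\alpha\cap\alpha'$. The path is *exposed* if both of the following hold.

- (E1) Its component in $\mathcal G-U$ contains a loose variable.
- (E2) Its component in $\mathcal G$ meets $P$.

**Theorem 4.2.** *Let $q$ be a self-join-free query with safe negation, and let $X$ and $Y$ be disjoint.*

1. *If $q$ has no non-hierarchical path, then $\mathrm{Sh}(f)$ is computable in polynomial time.*
2. *If $q$ has a non-hierarchical path but no exposed one, then computing $\mathrm{Sh}(f)$ is $\mathrm{FP}^{\#\mathrm P}$-complete, and there is an FPRAS.*
3. *If $q$ has an exposed path, then computing $\mathrm{Sh}(f)$ is $\mathrm{FP}^{\#\mathrm P}$-complete. Moreover, for some $c>0$ that depends on $q$, approximating it within a factor $2^{|D|^c}$ is #BIS-hard.*

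In the setting of [18] there are no gates, and the criterion becomes simpler.

**Corollary 4.3.** *Let $q$ be as above and $Y=\emptyset$. Approximation is #BIS-hard if some component of $\mathcal G$ contains a non-hierarchical path and meets both a positive and a negative live atom. Otherwise, there is an FPRAS.*

At the other extreme, if all relations are in $Y$, then no variable is loose and there is always an FPRAS.

**Example 4.4.** Let $X=\emptyset$. Query (1) is in class 3 for $Y=\{\mathrm{Shop}\}$ and in class 2 for $Y=\{\mathrm{Sells}\}$. Next, consider

$$q()\mathrel{:\!-}A(u),R(u,x),S(u,x,y),T(u,y),B(u,z),\neg C(u,z).$$

Its only non-hierarchical path is $x-y$. For $Y=\emptyset$ the path is exposed. For $Y=\{A\}$, the set $U=\{u\}$ separates it from the only loose variable $z$, so there is an FPRAS.

The gap property fails nevertheless. Take $n+1$ terms that differ only on $z$ and whose random literals are those of $A$ and $C$, and let $f$ be one of the $C$-facts. Add $n$ disjoint terms in which only $A$ is random. Then $\pi(p)=p^{n+1}(1-p)^n$, so $0<\mathrm{Sh}(f)\le4^{-n}$. ∎

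The claims on exact computation are Theorem 3.1. We now give the FPRAS.

### 4.2 The Approximation Algorithm

Let $W$ be a connected set of variables. We write $q[W]$ for the conjunction of the atoms that meet $W$, with constants substituted for the variables outside $W$. A *root* of $W$ is a variable of $W$ that occurs in every live atom meeting $W$. A non-hierarchical path is *open in $W$* if it lies in $W$ and no gate $\gamma$ satisfies $\emptyset\ne\gamma\cap W\subseteq\alpha\cap\alpha'$.

**Lemma 4.5.**

1. *A path satisfies (E1) if and only if it is open in some connected set that contains a loose variable.*
2. *Let $r$ be a root of $W$. A path that is open in $W$ is open in a component of $W\setminus\{r\}$. The converse holds if no gate has $\gamma\cap W=\{r\}$.*

*Proof.* (1) If the path is open in $W$, then $W$ avoids $U$, which gives one direction. Conversely, let $W$ be the component of the path in $\mathcal G-U$. A gate that meets $W$ lies in $W\cup U$. If also $\gamma\cap W\subseteq\alpha\cap\alpha'$, then $\gamma\subseteq\alpha\cap\alpha'$ and hence $\gamma\subseteq U$, which is impossible.

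(2) Since $r\in\alpha\cap\alpha'$, the path lies in a component $W'$ of $W\setminus\{r\}$. Every atom that meets $W'$ has all of its $W$-variables in $W'\cup\{r\}$. So a gate that violates openness in $W'$ violates it in $W$. A gate that violates it in $W$, with $\gamma\cap W\neq\{r\}$, contains a variable of $\alpha\cap W'$, and so violates it in $W'$. ∎

**Lemma 4.6.** *Let $\mathcal A$ be a nonempty set of atoms that meet a connected set $W$ and have no common variable in $W$. There are $\alpha,\alpha'\in\mathcal A$ such that, for $I=\alpha\cap\alpha'\cap W$, the sets $(\gamma\cap W)\setminus I$ with $\gamma\in\mathcal A$ are nonempty and lie in one component of $W\setminus I$. In particular, if $W$ has no root, then some path is open in $W$.*

*Proof.* Choose $\alpha$ and $\alpha'$, possibly equal, so that $I$ is minimal. If $I=\emptyset$, we are done. Otherwise, some $\gamma_0\in\mathcal A$ does not contain $I$. For $\gamma\in\mathcal A$, the set $\gamma\cap\gamma_0\cap W$ is not contained in $I$, since it would be a proper subset. Thus every $(\gamma\cap W)\setminus I$ meets the clique $(\gamma_0\cap W)\setminus I$. For the last claim, let $\mathcal A$ consist of all live atoms that meet $W$. ∎

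For $p=i/d$, the probability that a subquery is *true* is zero or at least $d^{-k}$. It is therefore approximable by sampling. Sums and products of polynomially many approximable quantities are approximable. It remains to handle probabilities of failure.

**Lemma 4.7.** *Suppose that no path is open in $W$, and let $r$ be a root of $W$. The failure probability of $q[W]$ is approximable, and so is that of each query $q[W][r\mapsto a]$ obtained by substituting a constant $a$ for $r$.*

*Proof.* We use induction on $|W|$. For distinct constants $a$ of $D$, the queries $q[W][r\mapsto a]$ share no random literal. So the first probability is the product of the others.

If some gate has $\gamma\cap W=\{r\}$, then each $q[W][r\mapsto a]$ fails with probability at least $1-p\ge1/d$, and sampling suffices. Otherwise, $q[W][r\mapsto a]$ is a conjunction of independent parts: single literals, and the queries $q[W']$ for the components $W'$ of $W\setminus\{r\}$. By Lemma 4.5, no path is open in any $W'$, so induction applies. If the parts fail with probabilities $F_1,F_2,\dots$, then their conjunction fails with probability $\sum_iF_i\prod_{j<i}(1-F_j)$. Every factor here is approximable. ∎

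Let $\varphi$ be the atom of $f$. We may assume that $f$ matches $\varphi$, since otherwise $\mathrm{Sh}(f)=0$. Let $C$ be the set of variables reachable from $\varphi\setminus V$ in $\mathcal G-V$. If $\varphi$ has variables, let $W_0$ be their component in $\mathcal G$.

**Lemma 4.8.** *If $C$ has no loose variable, or if $W_0\cap P=\emptyset$, then $\mathrm{Sh}(f)$ is zero or at least $\nu^{-k-1}$.*

*Proof.* Let $f$ be pivotal for $E$, and let $h$ satisfy $q$ there when the literal of $f$ is true. Then $h(\varphi)$ is that literal. It suffices to find a set $E'$ for which $f$ is pivotal, with $|E'|\le k$ or $|E'|\ge\nu-1-k$.

Suppose that $C$ has no loose variable. Let $E'\subseteq E$ consist of the endogenous facts, other than $f$, in the positive literals of $h$. With the literal of $f$ true, $h$ still satisfies $q$. Assume that some $h'$ satisfies $q$ over $E'$ with that literal false. The relation of a gate $\gamma$ now contains at most the fact $h(\gamma)$, so $h'$ agrees with $h$ on $V$. Since $h'(\varphi)\ne h(\varphi)$, the atom $\varphi$ meets $C$.

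The atoms that meet $C$ lie in $C\cup V$, and each is positive or not live. Hence, the assignment that follows $h'$ on $C$ and $h$ elsewhere satisfies $q$ over $E$ with the literal of $f$ false. This contradicts the choice of $E$.

Suppose that $W_0\cap P=\emptyset$. Let $E'\supseteq E$ consist of all endogenous facts except $f$ and those in the negative literals of $h$. Again, $h$ satisfies $q$ when the literal of $f$ is true. When it is false, $q[W_0]$ fails over $E$, since $h$ satisfies all other atoms. The live atoms of $q[W_0]$ are negative, so it fails over $E'$ too. ∎

*Proof of the FPRAS in Theorem 4.2.* When Lemma 4.8 applies, sampling random permutations is an FPRAS, as in [14]. So assume that $C$ has a loose variable and that $W_0$ meets $P$.

We construct sets $W_0\supset W_1\supset\cdots$ in which no path is open. Given $W_i$, take a root $r_i$ by Lemma 4.6. Let $W_{i+1}$ be the component of $W_i\setminus\{r_i\}$ that meets $\varphi$, and stop if there is none. To see that no path is open in $W_i$, distinguish two cases.

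- If $r_0,\dots,r_{i-1}\in V$, then $C\subseteq W_i$. An open path would be exposed, by Lemma 4.5.
- If $r_j\notin V$ for some $j<i$, then no gate meets $W_j$. Every non-hierarchical path inside $W_j$ would be open in $W_j$, so there is none.

Let $a_i$ be the value of $r_i$ in $f$, and substitute $a_0,\dots,a_{i-1}$ in $q[W_i]$. The probability that $f$ is pivotal for $q[W_i]$ is the product of the following:

- the failure probabilities of $q[W_i][r_i\mapsto a]$ for $a\ne a_i$, which are approximable by Lemma 4.7;
- the truth probabilities of the parts of $q[W_i][r_i\mapsto a_i]$ that do not contain $\varphi$;
- the probability that $f$ is pivotal for $q[W_{i+1}]$, or $1$ at the last step.

Finally, $\pi$ is the probability for $q[W_0]$ times the truth probability of the rest of $q$. So $\pi$ is approximable, and Lemma 2.1 applies. ∎

## 5 Hardness of Approximation

In this section we prove the remaining claim of Theorem 4.2. We first extract one of three patterns from an exposed path. The proof is in the Appendix.

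**Lemma 5.1.** *If $q$ has an exposed path, then one of (I), (II) and (III) holds.*

*(I) There are crossing variables $x,y$ with $x\notin V$, and a negative atom $\beta\in N(x)\setminus N(y)$, such that $y\in P$ or $\beta$ meets $P$.*

*In the other two cases, there are a connected set $W$, a set $O\subseteq W$, a component $K$ of $W\setminus O$, a loose variable $z\in W$, and a negative atom $\beta\in N(z)$ that meets $P\cap W$. Every gate that meets $W$ meets $W\setminus O$, and $K$ meets $P$. In addition:*

*(II) The positive live atoms that meet $K$ have no common variable in $K$.*

*(III) Some $r\in W$ occurs in all positive live atoms that meet $W$. There are crossing variables $x,y\in K$ that share a gate, and $x$ occurs in all positive live atoms that meet $K$. The variable $z$ does not occur both in an atom of $N(x)\setminus N(y)$ and in an atom of $N(y)\setminus N(x)$.*

### 5.1 The Reduction

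Let $G$ be a bipartite graph with $n$ vertices and $i(G)$ independent sets, where $n$ is sufficiently large. Set

$$m=n^{24},\qquad T=n^{25},\qquad M=n^{26},\qquad L=n^\lambda,$$

where $\lambda\ge150$ is a sufficiently large constant that depends on $q$.

Each construction below determines, from $q$ and $n$ alone, integers $1\le\kappa\le k$ and $L\le J\le L^k$, and functions $\rho,\tau,\sigma$ of $p$. Each of $\rho$ and $\tau$ is $1-p$, or $1-p^M$, or $p^i$ with $1\le i\le k$. Also, $\sigma=p^s$ with $0\le s\le k$. Our gadgets will weight the probability $p$ by

$$g(p)=p^J(1-p^\kappa)^m .$$

This function is maximal at the point $p_0$ with $1-p_0^\kappa=m/(m+J/\kappa)$. In particular, $1-p_0\le\kappa m/J$. At $p_0$, a random negative literal is therefore almost always false, and it can stand in for the constant $0$ that $Y$ may forbid.

**Lemma 5.2.** *From $G$ we can compute in polynomial time a bipartite graph $H$ and, to any constant factor, a number $Q>0$ with the following properties. At $p_0$, the expected number of active vertices of $H$ is at most $n^8$. Moreover, let $Z(p)=Z_H(\rho,\tau,\sigma)$. If*

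$$\pi(p_0)\ge\tfrac14g(p_0)Z(p_0)\quad\text{and}\quad\pi(p)\le2g(p)Z(p)+O(e^{-T})\ \text{ for all }p\in[0,1], \tag{2}$$

*then $\max_p\pi(p)=\Theta(Q\cdot i(G))$.*

The proof is in the Appendix. In Sections 5.2 and 5.3 we build, in polynomial time, an instance $(D,f)$ that satisfies (2). This suffices, as we now explain.

Choose $c>0$ such that $|D|^c\le\sqrt n$. By Lemmas 2.1 and 5.2, a $2^{|D|^c}$-approximation of $\mathrm{Sh}(f)$ gives $i(G)$ within a factor $2^{2\sqrt n}$. Given a bipartite graph $G_0$ with $n_0$ vertices, let $G$ consist of $j$ disjoint copies of it. Taking $j$-th roots gives $i(G_0)$ within a factor $2^{2\sqrt{n_0/j}}$. This is at most $1+\varepsilon$ for some $j=O(n_0/\varepsilon^2)$, so we obtain an FPRAS for #BIS.

### 5.2 The Construction for Case (I)

We encode $H$ as in Section 3. Since $x\notin V$, no left or joint atom is a gate. We make only $\beta$ random on left vertices, use the standard choice for right and global literals, and set the joint literals of edges to $1$. Thus $\rho=1-p$ and $\sigma=1$.

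Let $J=L$. Add a right vertex $b_0$ on which only gates are random. Next, add $m$ conjunctions, each of $\kappa$ new random positive literals, as follows.

- If $x$ or $y$ is in $P$, add $m$ disjoint edges whose non-global random literals are exactly those of the positive live atoms.
- Otherwise, take $w\in\beta\cap P$ and give $w$ a further $m$ values. For each new value, copy the literals of the atoms that contain $w$. Positive live literals become random, negative live literals become $1$, and the others keep their values.

Finally, add left vertices $a_0,\dots,a_J$ that are adjacent to *all* right vertices, encoded like those of $H$. Let $f$ give the random literal of $a_0$.

Suppose that $f$ is pivotal. Then the rest of some term $h_{a_0b}$ is true. It follows that $a_1,\dots,a_J$ are inactive and that no edge of $H$ has two active endpoints. All $m$ conjunctions are false as well. In the second variant this uses $w\in\beta$: changing the value of $w$ in $h_{a_0b}$ gives a term without $f$. These events are independent, so their intersection $\mathcal E$ has probability $gZ$. Hence $\pi\le gZ$.

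For the lower bound, condition on $\Gamma$ being true and $b_0$ being active. This has probability at least $p_0^k\ge1/2$ and is independent of $\mathcal E$. In the sparse case, $\mathcal E$ now makes $f$ pivotal.

In the dense case we also require that no non-edge has two active endpoints and a true random literal. The vertices $a_i$ lie on no non-edge, so this requirement fails with probability at most $(n^8+2m+1)^2(1-p_0)\le1/2$. Both it and $\mathcal E$ are decreasing events in independent literals. By Harris's inequality, they are positively correlated. This proves (2).

### 5.3 The Construction for Cases (II) and (III)

All variables outside $W$ are mapped to $\odot$. Each atom that misses $W$ then has a single literal, which we make random for a gate and $1$ otherwise. Let $\Gamma$ be their conjunction.

The rest of $D$ consists of *pieces*. A piece is a set of assignments on $W$, together with their literals. Gate literals are random, and all other literals of a piece are $1$ unless stated otherwise. Different pieces use disjoint constants, with one exception described in Case (III). There are four kinds of pieces.

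- The *anchor* has $M$ assignments that differ only on $z$. These values of $z$ are used for no other variable. The $M$ literals of $\beta$ are random, and $f$ gives one of them.
- Each of $m$ *lifts* is one assignment whose positive live literals are random. Their number is $\kappa$.
- The *graph piece* has an assignment $h_e$ on $K$ for every edge $e$ of $H$. We extend it by a fixed value on $O$, and in all possible ways by values from a set of size $M$ on $W\setminus(K\cup O)$. The literals of the positive live atoms that meet $K$ are random.
- The *pump* has $J$ random negative literals, exactly one in each of its terms, and at most $kL$ random positive literals. If $j$ of the latter are false, then at least $J(1-j/L)$ of the former occur in a pump term whose positive literals are true.

A *candidate* is an assignment none of whose positive literals is $0$. A negative literal of a candidate is *stray* if its atom meets $W$ and it belongs to no piece. We make a stray literal random if its atom is live, and $0$ otherwise.

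We now define $h_e$ and the pump so that the following hold.

- (a) The terms of the graph piece, restricted to the atoms that meet $K$, are all false with probability $Z(p)$.
- (b) Every candidate without stray literals belongs to a piece.
- (c) At $p_0$, all stray literals are false with probability at least $1/2$.

**Case (II).** Apply Lemma 4.6 to $K$ and the positive live atoms that meet it. We obtain $\alpha,\alpha',I$ and a component $K'$ of $K\setminus I$. For $e=ab$, let $h_e$ map $\alpha\cap K'$ to $a$, map $\alpha'\cap K'$ to $b$, and map $K\setminus K'$ to a fixed value. A component of $K'\setminus(\alpha\cup\alpha')$ is mapped to $a$ if it is adjacent only to $\alpha\cap K'$, to $b$ if it is adjacent only to $\alpha'\cap K'$, and to $e$ if it is adjacent to both.

Every positive live atom that meets $K$ meets $K'$. So it has one literal per left vertex, one per right vertex, or one per edge. The atom $\alpha$ is of the first kind and $\alpha'$ is of the second. This gives (a), with $\rho$ and $\tau$ positive powers of $p$. Both exceed $1/2$ at $p_0$, so $H$ has at most $2n^8$ vertices.

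Partition $W$ into *blocks*, the components formed by joining variables of $W$ that share a positive atom. Let $\beta^*$ be a negative live atom that meets the largest number $\ell\ge1$ of blocks. The pump consists of all assignments that are constant on each block, with values in a set of size $L$. Its $J=L^\ell$ literals of $\beta^*$ are random. If $j<L$ gate literals are false, then each block retains at least $L-j$ values, and $(L-j)^\ell\ge J(1-j/L)$, as required.

To prove (b), take a candidate without stray literals. As $W$ is connected, all of its literals come from one piece. Membership is then clear except for the graph piece. There, $\alpha$ and $\alpha'$ determine vertices $a$ and $b$. The candidate is constant on each component of $K'\setminus(\alpha\cup\alpha')$, and adjacency forces that constant to be $a$, $b$, or an edge $ab$, respectively. If no component is adjacent to both sides, then some atom meets both $\alpha\cap K'$ and $\alpha'\cap K'$, so again $ab$ is an edge. Thus the candidate extends $h_{ab}$.

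To prove (c), note that on each block a candidate uses constants of a single piece. There are $L$ choices in the pump and $n^{O(1)}$ choices elsewhere, with an exponent that does not depend on $\lambda$. A random stray literal involves at most $\ell$ blocks, and at least one of them is assigned outside the pump. Hence, there are at most $n^{O(1)}L^{\ell-1}$ such literals. Each is true with probability at most $\kappa m/L^\ell$, so (c) holds for large $\lambda$.

**Case (III).** Here the pieces share their values outside $P$. Every variable of $W\setminus P$ other than $z$ is mapped to $\odot$ in all pieces. If $z\notin P$, then $z$ ranges over the same $M$ values in all pieces; that is, every assignment is replaced by its $M$ variants.

For $e=ab$, let $h_e$ map $x$ to $a$, $y$ to $b$, and the rest of $K\cap P$ to a fixed value. In the graph piece we also make random one atom of $N(y)\setminus N(x)$, which is necessarily negative. If $N(x)\setminus N(y)$ has no positive atom, we make one of its atoms random too.

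At most one of these two atoms contains $z$. If one does and $z\notin P$, then a vertex on that side needs just one of its $M$ literals to be true, so it is active with probability $1-p^M$. This gives (a).

The pump consists of $L$ pieces. Each is one assignment, with its variants, in which $\beta$ is random. Thus $J=L$ if $z\in P$, and $J=LM$ otherwise. A false positive literal affects only one of these pieces, as required.

Every random literal of a piece involves a variable of $P\cap W$, so the pieces share no random literal. For a candidate, the value of $r$ selects one piece, and this piece supplies all of its values on $P\cap W$. In the graph piece, the gate that contains $x$ and $y$ forces their values to form an edge. So every candidate belongs to a piece, which gives (b) and (c).

**The lower bound in (2).** By (b), the following independent events together make $f$ pivotal.

- $\Gamma$ and the gates of the anchor are true, and the other $M-1$ anchor literals of $\beta$ are false. At $p_0$, this has probability at least $p_0^{k+M}\ge1/2$.
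- All stray literals are false.
- All $J$ random negative literals of the pump are false, and all lifts fail. This has probability $g(p_0)$.
- The event in (a) occurs.

Hence $\pi(p_0)\ge g(p_0)Z(p_0)/4$.

**The upper bound in (2).** Let $\delta=1-p$, and suppose first that $\delta\ge1/(4k)$. The database is invariant under permuting the $M$ anchor values of $z$. Since $z\notin V$, our construction makes no positive literal with one of these values random.

If $f$ is pivotal through an assignment $h$, then each of the $M-1$ other $z$-variants of $h$ has a false literal in an atom that contains $z$. These literals are distinct for distinct variants, and each is $1$ or random and negative. A union bound over $h$ gives

$$\pi(p)\le n^{O(1)}\bigl(1-(4k)^{-k}\bigr)^{M-1}\le e^{-T}.$$

Now let $\delta<1/(4k)$. If $f$ is pivotal, then $\Gamma$ is true, so the lifts, the graph piece and the pump all fail. These three events are independent. The lifts fail with probability $(1-p^\kappa)^m$.

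Every gate that meets $W$ but not $K$ has a variable in $W\setminus(K\cup O)$. In the graph piece, these gates therefore have $M$ disjoint sets of literals, and any one set completes every $h_e$. So the graph piece fails with probability at most $Z(p)+(1-p^k)^M\le Z(p)+e^{-T}$.

For the pump, let $\xi=T^{-2}$. By Hoeffding's inequality and $L\ge T^6$, more than $(k\delta+\xi)L$ of its positive literals are false with probability at most $e^{-2\xi^2L/k}\le e^{-T}$. Otherwise, it fails with probability at most $p^{J(1-k\delta-\xi)}$.

If $\delta J\ge2T$, this is at most $p^{J/2}\le e^{-T}$. If $\delta J<2T$, then $k\delta\le\xi$, and it is at most $p^Je^{4\xi\delta J}\le2p^J$. Altogether,

$$\pi(p)\le(1-p^\kappa)^m\bigl(Z(p)+e^{-T}\bigr)\bigl(2p^J+2e^{-T}\bigr)\le2g(p)Z(p)+O(e^{-T}).$$

This completes the proof of Theorem 4.2. ∎

### 5.4 Tightness

The next result is proved in the Appendix. It shows that the lower bound for class 3 as a whole cannot rest on a weaker assumption, although it can for some queries.

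**Proposition 5.3.** *Let $X=\{S\}$ and $Y=\emptyset$.*

1. *For $R(x),S(x,y),\neg T(y)$, the value $\mathrm{Sh}(f)$ has an FPRAS if and only if #BIS has one.*
2. *For $R_1(x),R_2(y),R_3(z),S(x,y,z),\neg T(x)$, approximating $\mathrm{Sh}(f)$ within a factor $2^{|D|^{1/5}}$ is NP-hard.*

For both queries, deciding whether $\mathrm{Sh}(f)=0$ takes polynomial time [18].

## 6 Concluding Remarks

We have classified the exact and approximate computation of the Shapley value for self-join-free Boolean CQs with safe negation, under all declarations of exogenous and endogenous relations. Non-hierarchical paths govern exact computation. Exposed paths govern approximation, provided that #BIS has no FPRAS.

Two problems remain. We have not determined which queries in class 3 are #BIS-equivalent and which are harder. We have also not treated self-joins, where different atoms can use the same fact and contributions of opposite signs can cancel.

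## A Details for Section 5

### Proof of Lemma 5.1

We work in the component of $\mathcal G$ that contains the exposed path. By (E2), it meets $P$. Call $(x,y)$ a *weak pair* if $x$ and $y$ cross, $x\notin V$, and $N(x)\setminus N(y)$ contains a negative atom.

**A weak pair implies (I).** Let $(x,y)$ be weak, with negative atom $\beta$, and suppose that (I) fails. Then $x\notin P$. Take a sequence $x=z_0,\dots,z_l=w$ of live variables in which consecutive members are linked and only $w$ is in $P$.

We show by downward induction that $N(z_i)\subseteq N(w)$. Suppose that this holds for $i+1$ and fails for $i$. If $z_i$ is linked to $w$, then $(z_i,w)$ satisfies (I), because $N(w)$ has a positive atom and $N(z_i)$ has none. Otherwise, $i+1<l$ and $N(z_i)$ is disjoint from $N(w)\supseteq N(z_{i+1})$. Then $(z_{i+1},z_i)$ satisfies (I) with any atom of $N(z_{i+1})$, since that atom contains $w$.

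Both cases are excluded, so the induction goes through. Hence $w\in\beta$, and $(x,y)$ satisfies (I), a contradiction.

**Without a weak pair, (II) or (III) holds.** By Lemma 4.5(1), the path is open in a connected set $W$ that contains a loose variable. Starting from $W$, repeatedly delete a root and pass to the component that contains the path. This ends at a set $K$ without a root.

Let $O$ be the set of deleted roots. Then $K$ is a component of $W\setminus O$, and $O\subseteq\alpha\cap\alpha'$. By openness, every gate that meets $W$ meets $W\setminus O$. By Lemma 3.2, the set $K$ contains two crossing variables. They do not form a weak pair, so $K$ meets $P$.

We next choose $z$ and $\beta$. If all live variables of $W$ are in $P$, take any loose $z\in W$ and any negative $\beta\in N(z)$. Otherwise, by connectivity, some live $z\in W\setminus P$ is linked to some $w\in W\cap P$. This $z$ is loose. As $(z,w)$ is not weak, we have $N(z)\subseteq N(w)$, and any $\beta\in N(z)$ will do.

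Suppose that (II) fails. Among the variables of $K$ that are common to the positive live atoms meeting $K$, choose $x$ with $N(x)$ maximal. Since $x$ is not a root, some variable of $K$ has a live atom outside $N(x)$. Walking to it inside $K$, we find linked variables $u,y$ with $N(u)\subseteq N(x)$ and $N(y)\not\subseteq N(x)$. The atoms of $N(y)\setminus N(x)$ are negative, and $N(x)\not\subseteq N(y)$ by maximality.

If $y\notin V$, then $(y,x)$ is weak when $N(x)$ meets $N(y)$, and $(y,u)$ is weak otherwise. Hence $y$ lies in a gate $\gamma$. This gate also contains $x$, so $x$ and $y$ cross. Let $r$ be the first deleted root, or $x$ if $O=\emptyset$.

Finally, suppose that $z$ occurs in an atom of $N(x)$ and in an atom of $N(y)\setminus N(x)$. Since $\gamma\in N(x)\setminus N(z)$, the pair $(z,x)$ would be weak. Thus (III) holds. ∎

### Proof of Lemma 5.2

**Concentration.** Put $u=1-p^\kappa$ and $u_0=1-p_0^\kappa$, so that $g=(1-u)^{J/\kappa}u^m$. For $u=u_0(1+\zeta)$, we have

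$$\ln\frac{g(p)}{g(p_0)}\le m\bigl(\ln(1+\zeta)-\zeta\bigr).$$

Call the range $|\zeta|\le n^{-8}$ the *window*. Outside it, $g(p)\le g(p_0)e^{-n^8/4}$. Inside it, $1-p=(1-p_0)(1\pm O(n^{-8}))$.

Let $a(p)=-\ln(1-\rho)$ and $b(p)=-\ln(1-\tau)$. At $p_0$, both lie between $n^{-O(1)}$ and $n$. For each of the three allowed forms of $\rho$ and $\tau$, they vary over the window by a factor $1\pm O(n^{-8})$.

**The graph $H$.** Let $n'=\lceil n^3/a(p_0)\rceil$. By Dirichlet's approximation theorem, there are integers $1\le j\le4n^2$ and $n_B$ with $|jn'a(p_0)/b(p_0)-n_B|\le1/(4n^2)$. A numerical search finds such a pair, with twice this error, in polynomial time.

Put $n_A=jn'$, $t=n_Aa(p_0)$ and $\omega=e^{-t}$. Then $n^3\le t\le n^6$. Throughout the window, both $n_Aa(p)$ and $n_Bb(p)$ are within $1/n$ of $t$.

Attach a new leaf to each vertex of $G$. The resulting bipartite graph $G'$ has a perfect matching with $n$ edges. Exactly $i(G)$ of its independent sets contain one endpoint of every matching edge. To obtain $H$, replace each left vertex of $G'$ by a *cloud* of $n_A$ vertices, each right vertex by a cloud of $n_B$ vertices, and each edge by a complete bipartite graph.

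Since $\rho\le a$ and $\tau\le b$, the expected number of active vertices is at most $2n(t+1)\le n^8$.

**Estimating $Z$ in the window.** A cloud is *empty* if it has no active vertex. This has probability $\omega e^{\pm1/n}$. A left cloud has exactly $i$ active vertices with probability at most $2\omega(n_A/(1-\rho))^i\le2\omega e^{ni}$, and the same final bound holds on the right.

Let $\theta$ be the probability that two adjacent clouds are nonempty, and yet no edge between their active vertices has true joint literals. With $i$ and $j$ active vertices, the last condition has probability $(1-\sigma)^{ij}\le e^{-ij}$.

The outcomes with $j\ge4n$ contribute at most $\sum_{i\ge1}2\omega e^{-3ni}\le4\omega e^{-3n}$, and so do those with $i\ge4n$. The others contribute at most $64n^2\omega^2e^{8n^2}\le\omega e^{-3n}$. Hence $\theta\le9\omega e^{-3n}$.

Call a matched pair of clouds *regular* if exactly one of them is empty. The $n$ matched pairs are independent, and each contains no true term with probability at most $3\omega$. Therefore, the outcomes with an irregular pair contribute to $Z$ at most

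$$n(\theta+4\omega^2)(3\omega)^{n-1}=o(\omega^n).$$

Each of the $2^n$ patterns in which all pairs are regular has probability $\Theta(\omega^n)$. In $i(G)$ of them, the nonempty clouds form an independent set, and the whole probability counts toward $Z$. In each of the others, at most a $2\theta$ fraction counts. Thus $Z(p)=\Theta(\omega^n\,i(G))$, uniformly over the window.

**Conclusion.** Let $Q=g(p_0)\omega^n$. We have $g(p_0)\ge e^{-m}u_0^m$, so $\ln(1/Q)=O(m\log n)$ and $Q\ge e^{-T}$. By (2), we get $\pi(p_0)=\Omega(Q\,i(G))$, and $\pi(p)=O(Q\,i(G))$ inside the window. Outside it, $Z\le1$ and $e^{-n^8/4}\le\omega^n$ give $\pi(p)=O(Q)$. ∎

### Proof of Proposition 5.3

(1) One direction follows from Corollary 4.3. For the other, the query is false exactly when the implication $R(a)\to T(b)$ holds for every fact $S(a,b)$. A fact $f=R(a)$ is pivotal exactly when all implications not involving $f$ hold and $T(b)$ is absent for some neighbor $b$ of $a$. The case $f=T(b)$ is symmetric.

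Split this event according to the first such neighbor, and propagate all fixed truth values. Each resulting event is impossible, or it fixes some facts and requires the present ones among the remaining $j$ facts to form a down-set of a partial order.

For $p=i/d$, attach a chain of $i-1$ new elements above each element, and a chain of $d-i-1$ new elements below it. The number of down-sets of the new order is $d^j$ times the probability of the down-set requirement. Counting down-sets has an FPRAS if #BIS has one [7]. In that case $\pi$ is approximable, and Lemma 2.1 applies.

(2) Computing the minimum size $t$ of a vertex cover in a 3-partite 3-uniform hypergraph is NP-hard; this is the resilience of the tripod query [9]. Given such a hypergraph with $n$ vertices, represent each vertex by $n^2$ endogenous facts of the appropriate $R_i$, and each hyperedge by all corresponding $S$-facts.

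Add $J=n^3$ disjoint terms whose only random literal is that of $\neg T$, and one disjoint term whose only random literal is an $R_1$-fact $f$. The hypergraph part has no true term exactly when the vertices whose facts are all absent form a cover. Hence

$$p^J(1-p)^{n^2t}\le\pi(p)\le2^n\,p^J(1-p)^{n^2t}.$$

The integral $b_i=\int_0^1p^J(1-p)^i\,dp$ satisfies $b_i/b_{i+1}=(J+i+2)/(i+1)\ge2$ for $i\le J$. So the ranges of $\mathrm{Sh}(f)$ for different values of $t$ are separated by a factor of at least $2^{n^2-n}$. Since $|D|=O(n^9)$, an approximation within $2^{|D|^{1/5}}$ determines $t$ for all large $n$. ∎
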